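# Rational Neural Networks Approximate GELU with Optimal Depth and Subquadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of replacing GELU by low-degree rational activations with uniform error $\varepsilon$. Write $L=\log\log(1/\varepsilon)$. Tang and Townsend constructed a rational network of size and depth $O(L^3)$, and an earlier algorithm of Ahrendt for the exponential gives $O(L^2)$. We reduce the size to $O(L^2/\log L)$. We also determine the optimal depth: at every width $W\ge L^{1+\delta}$ it is $\Theta(1+L/\log W)$. Finally, with skip connections, the number of rational neurons needed to replace a layer of $k\ge(\log(1/\varepsilon))^\delta$ GELU units is $\Theta(kL)$. Here $\delta>0$ is any fixed constant. All constructions use one activation, $1/(1+t^2)$.

## 1. Introduction

What a neural network can represent at a given cost depends on its activation function. A natural way to compare two activations is to ask what it costs for one to imitate the other. For rational activations imitating ReLU on $[-1,1]$ to error $\varepsilon$, the optimal size is $\Theta(L)$ (Boullé et al., 2020), where throughout
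$$L=\log\log(1/\varepsilon).$$

For the smooth activations used in transformers the picture is less complete. The main technical result of Tang and Townsend (2026, Theorem 4.1) places the size needed for GELU between $\Omega(L)$ and $O(L^3)$. Their construction nests three iterations of length $L$: square roots inside an arithmetic-geometric mean (AGM), and the AGM inside a root finder. Its depth is therefore also of order $L^3$.

We use a single chain of $O(L)$ rational Landen transformations whose parameters are stored as weights. The key observation is that the chain need not be traversed in order. Each stage is a point on an elliptic curve, and the group law turns the mismatch between adjacent stages into an additive offset. One affine layer can sum these offsets. All stages can then be corrected together, to arbitrarily high order, in a bounded number of layers.

### Contributions

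- We approximate GELU by a constant-width rational network of size $O(L^2/\log L)$.
- We prove matching upper and lower bounds on depth at all widths $W\ge L^{1+\delta}$.
- For wide GELU layers, we reduce the overhead in neurons from $O(L^3)$ to $O(L)$ using skip connections, and prove that this is optimal.
- We carry the upper bounds over to full networks.

## 2. Related Work

The approximation theory of rational networks was developed by Telgarsky (2017) and Boullé et al. (2020). The latter compose Zolotarev functions, whose coefficients come from a precomputed sequence of elliptic moduli. Gawlik and Nakatsukasa (2021) use precomputed parameter sequences for $p$th roots. Tang and Townsend (2026) treat smooth activations.

An older literature counts the arithmetic operations needed for $n$ digits of an elementary function. Brent (1976) computes the exponential by Newton inversion of an AGM scheme, and we use the standard higher-order form of this inversion. Answering a question of Borwein and Borwein (1988), Ahrendt (1999) computes the exponential with $O(\log^2n)$ rational operations. For GELU this corresponds to size and depth $O(L^2)$, and it is the best earlier size bound we know.

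Our other tools are also classical. The Landen identities below are a form of the AGM scheme for elliptic integrals of the second kind (King, 1924). Correcting all stages of a recurrence at once is in the spirit of multiple shooting. Fast multipoint evaluation is due to Borodin and Moenck (1974) and Strassen (1973). Our lower bound for layers adapts Strassen's degree method to approximate computation.

## 3. Rational Neural Networks

A rational network alternates affine maps with entrywise rational activations and ends with an affine map. Numerators and denominators have degree at most a fixed $r\ge2$, and no denominator vanishes for an input in the domain. Weights are arbitrary real numbers. The *depth* is the number of hidden layers, the *width* is the largest number of neurons in a hidden layer, and the *size* is the number of parameters. This is the model of Tang and Townsend.

In a network *with skip connections*, each neuron and each output may read an affine function of the inputs and of all earlier neurons, as in Yarotsky (2017). We allow skip connections only where stated.

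All our upper bounds use only the activation
$$\rho(t)=\frac1{1+t^2},$$
which has no real poles. The lower bounds allow a different activation at every neuron.

## 4. Our Theoretical Results

Throughout, $\varepsilon>0$ is smaller than a suitable absolute constant, errors are uniform, and vectors carry the maximum norm. Implied constants depend at most on $r$ and on exponents declared fixed.

### 4.1 Approximation of GELU by Rational Networks

Like Tang and Townsend, we use the tanh form of GELU:
$$G(x)=\frac x2\Bigl(1+\tanh\frac{\gamma(x)}2\Bigr)=\frac{x}{1+e^{-\gamma(x)}},\qquad \gamma(x)=2\sqrt{2/\pi}\,(x+0.044715\,x^3).$$
On $[-1,1]$ we have $|\gamma|<2$, $|G|<0.9$ and $|G'|\le2$.

**Theorem 4.1 (Size and depth for GELU).** *There is an absolute constant $C\ge2$ such that the following hold.*

1. *There is a constant-width rational network $R:[-1,1]\to[-1,1]$ of size $O(L^2/\log L)$ with $\|R-G\|_\infty\le\varepsilon$.*
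2. *For every $W\ge CL$, there is a rational network $R:[-1,1]\to[-1,1]$ with $\|R-G\|_\infty\le\varepsilon$, width at most $W$, and depth*
$$O\Bigl(1+\frac{L}{\log(W/L)}\Bigr).$$
3. *For every $W\ge2$, a rational network of width at most $W$ with $\|R-G\|_\infty\le\varepsilon$ has depth $\Omega(1+L/\log W)$.*

*In particular, for fixed $\delta>0$ and $W\ge\max\{CL,L^{1+\delta}\}$, the least possible depth is $\Theta(1+L/\log W)$.*

The proof is in Appendix A. Taking $W=CL$ gives depth $O(L)$ within the size budget $O(L^3)$ of Tang and Townsend. For any fixed $c>3$, the least depth among networks of size at most $L^c$ is $\Theta(L/\log L)$ as $\varepsilon\to0$.

The upper bounds come from approximating $e^x$ on $[-2,2]$. They therefore also hold for Sigmoid, Tanh, SiLU and Mish, each of which is a fixed rational function of $x$ and $e^x$.

### 4.2 Approximation of a Whole Layer

The units of a layer can share part of the work. Let $G_k(x)=(G(x_1),\dots,G(x_k))$ on $[-1,1]^k$.

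**Theorem 4.2 (Optimal overhead for wide layers).** *Let $N(k,\varepsilon)$ be the least number of neurons in a rational network with skip connections that approximates $G_k$ to error $\varepsilon$. For all $k\ge1$,*
$$N(k,\varepsilon)=\Omega(kL)\qquad\text{and}\qquad N(k,\varepsilon)=O\Bigl(kL\Bigl(1+\frac{L}{\log(kL)}\Bigr)\Bigr).$$
*Thus $N(k,\varepsilon)=\Theta(kL)$ whenever $k\ge(\log(1/\varepsilon))^\delta$ for a fixed $\delta>0$. Moreover, if $k\ge2^{\sqrt L}$, error $\varepsilon$ can be attained with $O(kL^{3/2})$ nonzero parameters.*

The proof is in Appendix B.

### 4.3 Lifting to Full Networks

**Theorem 4.3 (Network-level approximation).** *Let $f$ be a GELU network with inputs in $[-1,1]$, $M$ layers and at most $k$ nodes per layer. Suppose each node computes $G(a^\top x+b)$ with $\|a\|_1+|b|\le1$, and the last layer is the output. Put $L_*=\log\log(2^M/\varepsilon)$. Then $f$ can be approximated to error $\varepsilon$ by:*

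1. *a rational network with skip connections and $O\bigl(kML_*(1+L_*/\log(kL_*))\bigr)$ neurons;*
2. *for each $W\ge CL_*$, a rational network of width at most $kW$ and depth $O\bigl(M+ML_*/\log(W/L_*)\bigr)$.*

For fixed $M$ and $k\ge(\log(1/\varepsilon))^\delta$, the first bound is $O(kML)$. This is the overhead that Boullé et al. obtain for ReLU networks, and Theorem 4.2 shows that it is necessary already for $M=1$. The proof is in Appendix B.

## 5. Limitations and Future Work

We do not determine the optimal size for a single GELU unit, which remains between $\Omega(L)$ and $O(L^2/\log L)$. The optimal depth at widths $L^{1+o(1)}$ and below is also open. The matching bounds in Theorem 4.2 count neurons, and a gap remains for parameters. Our networks use exact real weights, some of them very large, so the results make no claim about floating-point stability or training.

## Appendix A. Rational Network Approximation of GELU

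### A.1 The construction

Step 1 reduces the problem to arithmetic programs, and Step 2 sets up the Landen chain. Steps 3 and 4 use the chain to approximate the exponential with small size and with small depth, respectively. Step 5 passes to GELU.

Here $n$ is a sufficiently large power of two and $J=2\log_2n$. All implied constants are absolute. In particular, they do not depend on $n$, on the stage $j$, or on the order $d$ introduced below.

#### Step 1: From programs to networks

A *program* is a sequence of steps, each of which replaces a vector of registers by a new one. Every new register has the form $\ell\ell'$, $\ell/\ell'$ or $P(\ell)$, where $\ell,\ell'$ are affine functions of the old registers and $P$ is a real polynomial. These three forms cost $1$, $1$ and $1+\deg P$. The *width* of a program is the largest total cost of a step.

**Lemma A.1.** *Suppose a program has $S$ steps and width $w$, and no divisor vanishes for inputs in a compact set. On that set, its output is a uniform limit of $\rho$-networks of depth $2S$ and width $O(w)$.*

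*Proof.* We use the usual finite-difference argument (Pinkus, 1999). Each derivative of $\rho$ has finitely many zeros, so there is a $b$ with $\rho^{(i)}(b)\ne0$ for all $i$. As $h\to0$,
$$\frac1{h^i\rho^{(i)}(b)}\sum_{j=0}^i(-1)^{i-j}\binom ij\rho(b+jhz)\longrightarrow z^i$$
uniformly on compact sets. Hence $d+1$ neurons in one layer approximate any polynomial of degree $d$. This covers copying a register, and it covers products because $4\ell\ell'=(\ell+\ell')^2-(\ell-\ell')^2$.

Also $h^{-2}\rho(z/h)\to z^{-2}$ uniformly away from zero. Two layers therefore approximate $\ell/\ell'=(\ell\ell')(\ell')^{-2}$.

Each step is continuous on a compact neighbourhood of the set of its actual inputs, and is approximated uniformly there. Uniform convergence then passes through the finite composition. ∎

#### Step 2: A chain of Landen transformations

Define the AGM sequence
$$A_0=1,\quad B_0=2^{-n},\qquad A_{j+1}=\tfrac12(A_j+B_j),\quad B_{j+1}=\sqrt{A_jB_j}.$$
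For $0\le j\le J$ set
$$a_j=2^{j-J}A_j,\quad b_j=2^{j-J}B_j,\quad p_j=a_jb_j,\quad \mu_j=2^jA_jB_j=4^J2^{-j}p_j,$$
and put $\kappa=\mu_J-\sum_{j<J}\mu_j$. These numbers do not depend on the input and will be stored as weights. They satisfy
$$0<b_j\le a_j\le1,\qquad a_0=n^{-2},\qquad a_{j+1}=a_j+b_j,\qquad b_{j+1}^2=4p_j.$$

Let
$$q_j(t)=(1+a_j^2t^2)(1+b_j^2t^2),\qquad \phi_j(t)=\int_0^t\frac{ds}{\sqrt{q_j(s)}}.$$
Let $t_j$ be the inverse function of $\phi_j$. Write $w_j=t_j'=\sqrt{q_j(t_j)}$ and $z_j=(t_j,w_j)$. Since $1\le q_j(t)\le(1+t^2)^2$, these functions are defined for $|u|\le1/2$, and there
$$|u|\le|t_j(u)|\le\tan|u|<0.55,\qquad 1\le w_j(u)\le1+t_j(u)^2. \tag{1}$$

For pairs $Z_j=(T_j,V_j)$, define
$$\Gamma_j(T,V)=\Bigl(\frac{T}{1-p_jT^2},\ \frac{V(1+p_jT^2)}{(1-p_jT^2)^2}\Bigr),\qquad
\Lambda(Z_0,\dots,Z_J)=\frac1\kappa\Bigl(\mu_JT_J-\sum_{j<J}\mu_jV_jT_{j+1}\Bigr).$$

**Lemma A.2.** *We have $\kappa\ge1/(4n)$. For $|u|\le1/2$,*
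$$z_{j+1}(u)=\Gamma_j(z_j(u))\qquad(0\le j<J),\tag{2}$$
$$z_0(u)=\bigl(n^2\sinh(u/n^2),\ \cosh(u/n^2)\bigr)+O(4^{-n}),\tag{3}$$
$$\bigl|\Lambda(z_0(u),\dots,z_J(u))-u\bigr|\le2^{-n}.\tag{4}$$

*Proof.* **The AGM.** The ratios $\tau_j=B_j/A_j$ satisfy $\tau_{j+1}=2\sqrt{\tau_j}/(1+\tau_j)$. Hence $\tau_{j+1}\ge\sqrt{\tau_j}$ and $1-\tau_{j+1}\le(1-\tau_j)^2$. The first inequality gives $\tau_{J/2}\ge1/2$, and the second then gives
$$a_J-b_J=A_J-B_J\le2^{-n}.$$
The common limit $A_\infty$ is at least $B_{J/2}\ge A_{J/2}/2\ge1/(2n)$.

**The bound on $\kappa$.** Let $E$ and $K$ be the integrals over $[0,\pi/2]$ of $(\cos^2s+B_0^2\sin^2s)^{1/2}$ and of its reciprocal. The formulas of Gauss and Legendre (Borwein and Borwein, 1987, Chapter 1) state that
$$K=\frac{\pi}{2A_\infty},\qquad \frac EK=1-\sum_{j\ge0}2^{j-1}(A_j^2-B_j^2).$$
Thus $K\le\pi n$, while $E\ge1$. Summing the identity
$$2^{j+1}A_{j+1}^2-2^jA_j^2-\mu_j=-2^{j-1}(A_j^2-B_j^2)$$
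over $j<J$ yields
$$\kappa=1-\sum_{j<J}2^{j-1}(A_j^2-B_j^2)-2^JA_J(A_J-B_J)\ge\frac1{\pi n}-n^22^{-n}\ge\frac1{4n}.$$

**Proof of (2).** For $T=t/(1-p_jt^2)$ with $|t|<1$,
$$1+a_{j+1}^2T^2=\frac{q_j(t)}{(1-p_jt^2)^2},\qquad 1+b_{j+1}^2T^2=\frac{(1+p_jt^2)^2}{(1-p_jt^2)^2}.$$
So $q_{j+1}(T)=q_j(t)(dT/dt)^2$, and therefore $\phi_{j+1}(T)=\phi_j(t)$. This is the first coordinate of (2). Differentiating in $u$ gives the second.

**Proof of (3).** For $|t|\le1$ we have $|\phi_0(t)-a_0^{-1}\operatorname{arsinh}(a_0t)|\le b_0^2\le4^{-n}$. Hence, for some $v$ with $|v-u|\le4^{-n}$,
$$t_0(u)=a_0^{-1}\sinh(a_0v),\qquad w_0(u)=\cosh(a_0v)\sqrt{1+b_0^2t_0(u)^2}.$$
This implies (3).

**Proof of (4).** The equation $(t_j')^2=q_j(t_j)$ gives $(\log|t_j|)''=p_j^2t_j^2-t_j^{-2}$ for $u\ne0$. From (2),
$$\bigl(\log(t_{j+1}/t_j)\bigr)'=2p_jw_jt_{j+1},\qquad t_{j+1}^{-2}=t_j^{-2}-2p_j+p_j^2t_j^2.$$
Combining these three identities, and using continuity at $u=0$,
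$$(2p_jw_jt_{j+1})'=p_{j+1}^2t_{j+1}^2-2p_j^2t_j^2+2p_j.$$
Multiplication by $4^J2^{-j-1}$ turns this into
$$(\mu_jw_jt_{j+1})'=\mu_{j+1}p_{j+1}t_{j+1}^2-\mu_jp_jt_j^2+\mu_j.$$
The sum over $j$ telescopes. Thus $\Psi(u)=\kappa\Lambda(z_0(u),\dots,z_J(u))$ satisfies
$$\Psi'=\kappa+\mu_0p_0t_0^2+\mu_J(w_J-1-p_Jt_J^2).$$
Since $w_J^2=(1+p_Jt_J^2)^2+(a_J-b_J)^2t_J^2$, the last bracket lies in $[0,4^{-n}]$. Also $\mu_0p_0\le4^{-n}$ and $\mu_J\le n^2$. Hence $|\Psi'-\kappa|\le2n^24^{-n}$. As $\Psi(0)=0$, we get $|\Psi(u)/\kappa-u|\le4n^34^{-n}\le2^{-n}$. ∎

We also need Euler's addition theorem for the quartic $q_j$:
$$t_j(u+v)=\frac{t_j(u)w_j(v)+t_j(v)w_j(u)}{1-p_j^2\,t_j(u)^2\,t_j(v)^2}.$$
Differentiating in $u$, with $t_j'=w_j$ and $w_j'=q_j'(t_j)/2$, gives a rational formula for $w_j(u+v)$ whose denominator is the square of the one above. The two formulas define a rational map $\oplus_j:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$, of bounded degree and with bounded coefficients, such that
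$$z_j(u)\oplus_jz_j(v)=z_j(u+v)\qquad(|u|,|v|\le1/4).$$
Since $t_j$ is odd and $w_j$ is even, the map $Z\ominus_j(T,V):=Z\oplus_j(-T,V)$ subtracts arguments in the same way.

Let $\mathcal B=[-3/4,3/4]\times[-2,2]$. By (1), each $z_j(u)$ with $|u|\le1/2$ lies in $\mathcal B$, at distance at least $1/5$ from its boundary. For arguments in $\mathcal B$, the denominators of $\Gamma_j$, $\oplus_j$ and $\ominus_j$ are uniformly bounded away from zero, so these maps are $O(1)$-Lipschitz. The curves $z_j$ are $O(1)$-Lipschitz too. Finally, $\sum_j\mu_j/\kappa\le8n^3$, so $\Lambda$ is $O(n^3)$-Lipschitz on $\mathcal B^{J+1}$.

#### Step 3: The exponential with small size

Suppose $y>0$ and $u=n^2\log y$ lies in $[-1/2,1/2]$. Compute
$$Z_0=\Bigl(\frac{n^2(y-y^{-1})}2,\ \frac{y+y^{-1}}2\Bigr),\qquad Z_{j+1}=\Gamma_j(Z_j),\qquad \operatorname{Log}_n(y)=n^{-2}\Lambda(Z_0,\dots,Z_J).$$
By (2), (3) and induction, $Z_j$ lies in $\mathcal B$ and equals $z_j(u)+O(C_0^j4^{-n})$ for an absolute constant $C_0$. Since $C_0^J=n^{O(1)}$, estimate (4) gives
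$$|\operatorname{Log}_n(y)-\log y|\le2^{-n}.\tag{5}$$
If the sum in $\Lambda$ is accumulated along the chain, this takes $O(J)$ arithmetic operations and boundedly many registers.

Write $\exp_d(z)=\sum_{i<d}z^i/i!$.

**Lemma A.3.** *Let $d\ge2$, $|x|\le2$ and $\xi=x/(16n^2)$. Define*
$$y_0=1,\qquad y_{i+1}=y_i\exp_d\bigl(\xi-\operatorname{Log}_n(y_i)\bigr).$$
*All iterates are well defined. For $I=\lceil\log n/\log d\rceil$, we have $y_I^{16n^2}=e^x+O(n^22^{-n})$.*

*Proof.* Integrating $(e^{-z}\exp_d(z))'=-e^{-z}z^{d-1}/(d-1)!$ gives $|e^{-z}\exp_d(z)-1|\le e^{|z|}|z|^d/d!$. Hence
$$|\log\exp_d(z)-z|\le|z|^d\qquad(|z|\le1/8).$$

Put $\eta_i=2(|\log y_i-\xi|+2^{-n})$, so that $\eta_0\le1/(2n^2)$. If $\eta_i\le1/(2n^2)$, then $|\log y_i|\le1/(2n^2)$ and (5) applies. The argument of $\exp_d$ then has modulus at most $\eta_i/2$. Thus $y_{i+1}>0$ and $|\log y_{i+1}-\xi|\le2^{-n}+(\eta_i/2)^d$, which gives
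$$\eta_{i+1}\le2^{2-n}+\tfrac12\eta_i^d\le\max\{2^{3-n},\eta_i^d\}.$$
The induction continues, and $d^I\ge n$ yields $\eta_I\le2^{3-n}$. Multiplying $\log y_I$ by $16n^2$ and exponentiating proves the claim. ∎

Take $d=J$, evaluate $\exp_d$ by Horner's rule, and form the final power by repeated squaring. This is a constant-width program with $O(J^2/\log J)$ steps.

#### Step 4: The exponential with small depth

We now keep approximations to all of $z_0(u),\dots,z_J(u)$ and improve them together.

We first need uniform Taylor bounds. For complex $|t|\le1/4$ we have $|\phi_j'(t)-1|\le1/15$, and so $|\phi_j(t)-t|\le1/60$. By Rouché's theorem, for each complex $|u|<1/5$ the equation $\phi_j(t)=u$ has exactly one solution in $|t|<1/4$. Therefore $\phi_j$, $t_j$, $w_j=1/\phi_j'(t_j)$ and $s(z)=\sqrt{1+z}$ are all holomorphic and bounded by $2$ on the disc of radius $1/5$.

Let a hat denote the Taylor polynomial at $0$ of degree less than $d$, and write $\hat z_j=(\hat t_j,\hat w_j)$. For each of these four functions $f$, Cauchy's estimates give $|f(z)-\hat f(z)|\le4(5|z|)^d$ on $|z|\le1/10$. In particular, for $d\ge2$ and $\eta\le1/100$,
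$$|f(z)-\hat f(z)|\le(100\eta)^d\qquad\text{whenever }|z|\le10\eta.\tag{6}$$

**Lemma A.4 (Simultaneous correction).** *For each $d\ge4$, there is a program with $O(1)$ steps and width $O(dJ)$ that maps $(u,Z_0,\dots,Z_J)$ to $(u,Z_0^+,\dots,Z_J^+)$ and has the following property. If*
$$|u|\le n^{-4},\qquad n2^{-n}\le\eta\le n^{-4},\qquad \max_j|Z_j-z_j(u)|\le\eta,$$
*then no divisor vanishes and*
$$\max_j|Z_j^+-z_j(u)|\le\max\{\eta^{d/2},\,n2^{-n}\}.$$

*Proof.* Write $Z_j=(T_j,V_j)$. The program performs five operations, each for all relevant $j$ in parallel:
$$
\begin{aligned}
\text{(a)}\quad& Z_j^*=\Bigl(T_j,\ V_j\,\hat s\bigl(q_j(T_j)/V_j^2-1\bigr)\Bigr),\\
\text{(b)}\quad& \delta_j=\hat\phi_{j+1}\bigl(\text{first coordinate of }Z_{j+1}^*\ominus_{j+1}\Gamma_j(Z_j^*)\bigr),\\
\text{(c)}\quad& Y_j=Z_j^*\oplus_j\hat z_j\Bigl(-\sum_{i<j}\delta_i\Bigr),\\
\text{(d)}\quad& h=u-\Lambda(Y_0,\dots,Y_J),\\
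\text{(e)}\quad& Z_j^+=Y_j\oplus_j\hat z_j(h).
\end{aligned}
$$
For each $j$, this uses boundedly many products, quotients and polynomials of degree less than $d$. The long sums in (c) and (d) are affine maps. So there are $O(1)$ steps and the width is $O(dJ)$.

For the analysis, put $u_j=\phi_j(T_j)$. Since $0<\phi_j'\le1$ on the real line, $|u_j-u|\le\eta$. Put $\theta=(100\eta)^d$. Because $d\ge4$ and $\eta\le n^{-4}$,
$$n^4\theta\le(100/n)^d\,\eta^{d/2}\le\eta^{d/2}.$$
For large $n$, every term of order $n^3J\theta$ or smaller below is therefore at most $\frac12\eta^{d/2}\le\eta$. The estimates will show in turn that every pair that occurs is within $O(n^{-4})$ of $(0,1)$, so the Lipschitz bounds of Step 2 apply and no divisor vanishes.

*(a) Each point is moved onto its curve.* We have $|q_j(T_j)-w_j(u)^2|\le\eta$, $|V_j^2-w_j(u)^2|\le3\eta$ and $V_j^2\ge1/2$. So the argument of $\hat s$ has modulus at most $8\eta$. With $s$ in place of $\hat s$, the second coordinate would equal $\sqrt{q_j(T_j)}=w_j(u_j)$. By (6),
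$$Z_j^*=z_j(u_j)+O(\theta).$$

*(b) Adjacent stages are compared.* By (2), $\Gamma_j(Z_j^*)=z_{j+1}(u_j)+O(\theta)$. By the addition theorem, the argument of $\hat\phi_{j+1}$ is $t_{j+1}(u_{j+1}-u_j)+O(\theta)$, which has modulus at most $4\eta$. By (6),
$$\delta_j=u_{j+1}-u_j+O(\theta).$$

*(c) All stages are moved to a common argument.* The offsets telescope: $\sum_{i<j}\delta_i=u_j-u_0+O(J\theta)$. This has modulus at most $3\eta$. By (6) and the addition theorem,
$$Y_j=z_j(u_0)+O(J\theta).$$

*(d) The common error is measured.* By (4) at $u_0$ and the Lipschitz bound for $\Lambda$,
$$h=u-u_0+O(n^3J\theta+2^{-n}).$$
In particular, $|h|\le3\eta$.

*(e) The common error is removed.* By (6) and the addition theorem,
$$Z_j^+=z_j(u)+O(n^3J\theta+2^{-n}).$$
For large $n$, this error is at most $\frac12\eta^{d/2}+\frac12n2^{-n}$, which proves the lemma. ∎

**Lemma A.5.** *Let $d\ge4$ be a power of two. There is a program of width $O(dJ)$ with $O(1+J/\log d)$ steps that approximates $e^x$ on $[-2,2]$ to error $O(n^72^{-n})$.*

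*Proof.* Set $u=x/(2n^4)$ and start from $Z_j=(u,1)$ for every $j$. By (1), the initial error is at most $n^{-4}$. After $i$ applications of Lemma A.4, the error is at most
$$\max\{n^{-4(d/2)^i},\,n2^{-n}\}.$$
Hence $\lceil\log n/\log(d/2)\rceil$ applications reduce it to $n2^{-n}$. By (3), the resulting pair $Z_0=(T_0,V_0)$ satisfies
$$y:=V_0+n^{-2}T_0=e^{u/n^2}+O(n2^{-n}).$$
Therefore $y^{2n^6}=e^x+O(n^72^{-n})$. Both $2n^6$ and $d$ are powers of two, so this power is a composition of $\lceil\log(2n^6)/\log d\rceil$ monomials of degree at most $d$. ∎

#### Step 5: Approximating GELU

*Proof of Theorem 4.1, parts 1 and 2.* Let $n$ be the least power of two with $n\ge2\log_2(1/\varepsilon)$. Then $J=\Theta(L)$ and $n^72^{-n}=o(\varepsilon)$. Apply either exponential program to $-\gamma(x)\in[-2,2]$, and substitute the result into $x/(1+e^{-\gamma(x)})$. This adds $O(1)$ steps and registers, and approximates $G$ to error $\varepsilon/2$. Lemma A.1 gives a $\rho$-network with error at most $\varepsilon$. Its range lies in $[-1,1]$ because $|G|<0.9$.

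The program of Step 3 gives constant width and depth $O(L^2/\log L)$. At constant width the size is proportional to the depth, which proves part 1.

Lemma A.5 gives width at most $C_1dL$, for an absolute $C_1\ge1$, and depth $O(1+L/\log d)$. Put $C=4C_1$, and let $d$ be the largest power of two not exceeding $W/(C_1L)$. Then $d\ge4$ and $\log(W/L)\le\log(2C_1d)=O(\log d)$. This proves part 2. ∎

### A.2 Fundamental limits on depth

The size lower bound of Tang and Townsend is derived from a geometric lower bound on the best rational approximation error of $G$. That intermediate bound does not hold. Since $G$ is meromorphic in the plane, subtracting its principal parts in a large disc and truncating the Taylor series of the remainder gives convergence faster than any fixed geometric rate. We argue differently, and the case $k=1$ of Theorem 4.2 confirms their $\Omega(L)$ conclusion.

The idea is to find an algebraic curve of degree $O(D)$ that the graph of every approximant must cross about $D^2$ times.

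**Lemma A.6.** *Let $D=\lfloor(\log(1/\varepsilon))^{1/5}\rfloor$ and $m=D^2$. There are points $\xi_0<\dots<\xi_{m-1}$ in $(1/2,1)$ and a real polynomial $\Phi(x,y)$ of total degree at most $4D$ such that*
$$(-1)^j\Phi(\xi_j,y)>0\qquad\text{whenever }|y-G(\xi_j)|\le\varepsilon.$$

*Proof.* The function $\gamma$ is increasing, with $\gamma(1/2)<1$ and $\gamma(1)>3/2$. Put $h=1/(2m)$ and define $\xi_j$ by $\gamma(\xi_j)=1+jh$. Let
$$X(x)=\frac{\gamma(x)-1}h,\qquad Y(x,y)=\frac{y}{e\,(x-y)}.$$
Since $G/(x-G)=e^\gamma$, we have $X(\xi_j)=j$ and $Y(\xi_j,G(\xi_j))=e^{jh}$. Also $\xi_j-G(\xi_j)\ge1/20$.

Put $\lambda_l=e^{lh}$. Consider the $m\times m$ matrix $(j^a\lambda_l^j)$, with rows $0\le j<m$ and columns indexed by $0\le a,l<D$. By the confluent Vandermonde formula, its determinant has absolute value
$$\prod_{l<D}\prod_{a<D}a!\,\lambda_l^a\ \cdot\prod_{l<l'}(\lambda_{l'}-\lambda_l)^{D^2}\ \ge\ h^{D^4}.$$
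Its entries are at most $(em)^D$. By Cramer's rule, there are real coefficients
$$|c_{al}|\le m!\,(em)^{Dm}h^{-D^4}=e^{O(D^4\log D)}$$
such that $F=\sum_{a,l}c_{al}X^aY^l$ satisfies $F(\xi_j,G(\xi_j))=(-1)^j$ for all $j$.

For $|y-G(\xi_j)|\le1/100$, both $Y(\xi_j,y)$ and its derivative in $y$ are $O(1)$. Hence $|\partial_yF(\xi_j,y)|\le e^{O(D^4\log D)}$ there. Since $\varepsilon\le e^{-D^5}$ and $D$ is large, $F(\xi_j,y)$ has sign $(-1)^j$ for $|y-G(\xi_j)|\le\varepsilon$. The polynomial $\Phi=(x-y)^{D-1}F$ has the same signs and has degree at most $3(D-1)+(D-1)$. ∎

*Proof of Theorem 4.1, part 3.* Let the network have depth $H$. Write $R=U/V$ in lowest terms, and let $\Delta=\max\{\deg U,\deg V\}$. An activation multiplies the degree of a rational function by at most $r$. An affine combination of $W$ rational functions has degree at most the sum of their degrees. Hence $\Delta\le(rW)^H$.

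The polynomial $V(x)^{4D}\Phi(x,R(x))$ has degree at most $4D(\Delta+1)$. By Lemma A.6, it changes sign at least $D^2-1$ times. Thus
$$(rW)^H+1\ge\frac{D^2-1}{4D}\ge\frac D5.$$
Since $\log D=\Theta(L)$, this gives $H\ge1$ and $H=\Omega(L/\log W)$. ∎

## Appendix B. Rational Network Approximation of GELU Layers and Networks

### B.1 The construction for a layer

A multiplication or division is *nonscalar* unless it merely scales by a constant. We use the following theorem (Borodin and Moenck, 1974; Strassen, 1973; see Bürgisser et al., 1997, Chapter 3).

**Multipoint evaluation.** *A real polynomial of degree less than $d$ can be evaluated at $d$ variable points by a division-free straight-line program with $O(d\log d)$ nonscalar multiplications. It can also be evaluated by such a program with $O(d\log^2d)$ operations in total.*

With skip connections, values need not be copied from layer to layer, and affine operations can be absorbed into weights. The proof of Lemma A.1 therefore approximates a straight-line program with $s$ nonscalar operations, to any accuracy, using $O(s)$ neurons. If we instead give every operation its own bounded subnetwork, a program with $s$ operations in total needs $O(s)$ nonzero parameters.

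*Proof of the upper bounds in Theorem 4.2.* Choose $n$ as in Step 5, and let $2\le d\le k$. Run the iteration of Lemma A.3 on the $k$ arguments $-\gamma(x_1),\dots,-\gamma(x_k)$.

In each round, the $k$ evaluations of $\operatorname{Log}_n$ cost $O(kL)$ operations. The same polynomial $\exp_d$ is then needed at $k$ points. Split these into $\lceil k/d\rceil\le2k/d$ groups of at most $d$ points, and apply multipoint evaluation to each group. There are $O(1+L/\log d)$ rounds. The final squarings and the passage to $G$ cost $O(kL)$. The totals are
$$O\Bigl(k(L+\log d)\Bigl(1+\frac L{\log d}\Bigr)\Bigr)\quad\text{nonscalar operations},$$
or
$$O\Bigl(k(L+\log^2d)\Bigl(1+\frac L{\log d}\Bigr)\Bigr)\quad\text{operations of all kinds}.$$
Multipoint evaluation is exact, so the error analysis of Step 5 is unchanged.

If $k\ge L$, take $d=\min\{k,n\}$ in the first count. Then $\log d=O(L)$ and $L/\log d=O(1+L/\log(kL))$, which gives the neuron bound. If $k<L$, the same bound follows from $k$ copies of the network in Theorem 4.1(1).

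If $k\ge2^{\sqrt L}$, take $d=\lfloor2^{\sqrt L}\rfloor$ in the second count. This gives $O(kL^{3/2})$ nonzero parameters. ∎

### B.2 Fundamental limits for a layer

*Proof of the lower bound in Theorem 4.2.* Let $R=(R_1,\dots,R_k)$ be a network with skip connections and $s$ neurons, with $\|R-G_k\|_\infty\le\varepsilon$. Take $D,m,\xi_j,\Phi$ from Lemma A.6, and define the smooth map $\Theta$ by
$$\Theta_i(x)=\Phi(x_i,R_i(x)),\qquad 1\le i\le k.$$

Consider the $(m-1)^k$ boxes $\prod_i[\xi_{j_i},\xi_{j_i+1}]$. On each box, $\Theta_i$ has strictly opposite signs on the two faces perpendicular to the $i$th axis. By compactness, the same holds for $\Theta_i-c_i$ whenever $c\in\mathbb R^k$ is small enough. By Sard's theorem, we may take $c$ to be a regular value of $\Theta$. The Poincaré–Miranda theorem gives a solution of $\Theta(x)=c$ in each box. The strict signs place it in the interior, so these solutions are distinct.

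Now introduce an unknown $y_\nu$ for the output of each neuron, in the order of computation. Let $P_\nu/Q_\nu$ be its activation and $\ell_\nu(x,y_1,\dots,y_{\nu-1})$ its affine input. Let $\ell_i'(x,y)$ be the $i$th affine output of the network. Each solution found above extends to a solution of the square polynomial system
$$y_\nu Q_\nu(\ell_\nu)-P_\nu(\ell_\nu)=0\quad(1\le\nu\le s),\qquad \Phi(x_i,\ell_i')-c_i=0\quad(1\le i\le k).$$

These solutions are nonsingular. Indeed, the Jacobian of the first $s$ equations with respect to $y$ is triangular, with nonzero diagonal entries $Q_\nu(\ell_\nu)$. Its Schur complement in the full Jacobian is the derivative of $\Theta$, which is invertible because $c$ is a regular value.

By Bézout's inequality, the number of nonsingular solutions is at most the product of the degrees of the equations. Therefore
$$(D^2-1)^k\le(r+1)^s(4D)^k,$$
and so $s\ge k\log(D/5)/\log(r+1)=\Omega(kL)$. ∎

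### B.3 Full networks

*Proof of Theorem 4.3.* We propagate errors layer by layer, as in Boullé et al. (2020) and Tang and Townsend (2026). Put $\varepsilon'=2^{-M}\varepsilon$, so that $\log\log(1/\varepsilon')=L_*$.

For part 1, replace the activations of each layer by the network of Theorem 4.2 with tolerance $\varepsilon'$, setting unused inputs to zero. For part 2, replace each activation by the network of Theorem 4.1(2) with the same tolerance. Consecutive affine maps merge, so the stated counts follow.

Since $|G|<0.9$, all replacements take values in $[-1,1]$. The condition $\|a\|_1+|b|\le1$ then keeps every pre-activation in $[-1,1]$. Let $e_j$ be the largest error after layer $j$. As $|G'|\le2$ on this interval,
$$e_0=0,\qquad e_{j+1}\le2e_j+\varepsilon'.$$
Hence $e_M\le(2^M-1)\varepsilon'<\varepsilon$. ∎
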